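\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bag}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Generalization Bounds for Learning from\\ Label Proportions via Moment Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning from label proportions (LLP) asks for an instance-level classifier when only the class counts of bags are available.
The moment matching method of Ma et al.\ (2026) allows dependent instances within a bag.
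Its generalization bound, however, grows as $\sqrt m$ with the bag size $m$ and controls only a bag-level risk.
We remove the factor $\sqrt m$ entirely, with a leading constant within $\sqrt2$ of the best possible, and extend the bound to cross-entropy.
We then bound the error of the classifier itself.
Suppose that the class posterior of each instance has variance at least $\tau$ given the other instances of its bag, the dependence being otherwise arbitrary.
For $n$ bags and a finite class $\F$ containing the posterior, cross-entropy matching of the first $s\ge2$ moments has worst-case squared error
$\Theta(\min\{1,m^3\log|\F|/(s\tau n)\})$, whereas $s=1$ can fail completely.
The minimax rate over all estimators is $\Theta(\min\{1,m^2\log|\F|/(\tau n)\})$, so moment matching is optimal when $s$ is proportional to $m$.
\end{abstract}

\section{Introduction}

Individual labels are often too private or too expensive to collect, and weakly supervised learning studies what can be done without them.
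In learning from label proportions (LLP), the learner sees $n$ bags of $m$ instances and the number of instances of each class in each bag, and must classify single instances.

The theory is well developed for bags formed at random from i.i.d.\ examples \citep{busa2023,li2024,busa2025,applebaum2025}, and has been extended to general groupings that are independent of the data \citep{chen2026}.
Less is known about structured bags, such as the voters of a precinct or the cells of a patient.
\citet{yu2014} bound the binary proportion risk with a logarithmic dependence on $m$, and reach the instance level for nearly pure bags or under conditional independence assumptions.
\citet{zhang2020} prove that maximum likelihood is consistent up to observational equivalence.
In ecological inference, \citet{rosenman2019} studies a logistic model fitted through the mean and variance of the counts.
There are also obstructions: learning can fail when the grouping depends on the labeled sample \citep{chen2026}, or when the cells of a spatial partition are described by their class priors \citep{day2026}.

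Our starting point is the work of \citet{ma2026}.
They assume only that bags are i.i.d.\ and that, given a bag, each label is drawn independently from the posterior $f^*$ of its instance.
Their method, LLP-MM, matches the factorial moments of orders $r\le s$ with weights $\lambda_r$.
For exchangeable bags and $L_r$-Lipschitz losses with values in $[0,B_r]$, their main theorem (Theorem~3.2 there) states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\sup_{f\in\F}|R(f)-\widehat R(f)|\le
2\sqrt{2m}\,\Big(\sum_{r}\lambda_rL_rr\Big)\sum_{c=1}^q\Rad_n(\F_c)
+\Big(\sum_r\lambda_rB_r\Big)\sqrt{\frac{\log(2/\delta)}{2n}},
\end{equation}
where $R$ and $\widehat R$ are the expected and empirical matching risks.
This bound deteriorates with the bag size.
It does not cover the unbounded cross-entropy loss used in their experiments, and it shows no benefit from higher orders.
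Most importantly, it does not imply that the learned classifier approaches $f^*$, a question that they leave open.

We address these points as follows.
\begin{itemize}
\item We prove \eqref{eq:old} with $2\sqrt2$ in place of $2\sqrt{2m}$ and without exchangeability, and show that no constant below $2$ is possible.
For cross-entropy with predictions bounded away from zero, we obtain a bound that is free of $m$ and linear in the order (Theorem~\ref{thm:uniform}).
\item We prove a fast generalization bound for the classifier itself, valid for every bag distribution and for unbounded cross-entropy (Theorem~\ref{thm:fast}).
It gives consistency for every $s\ge2$ whenever the posterior of an instance is not determined by the rest of its bag.
\item We show that this bound is tight for LLP-MM for every choice of weights, and determine the minimax rate over all estimators (Theorem~\ref{thm:lower}).
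With uniform weights, the worst-case number of bags that LLP-MM needs is inversely proportional to $s$.
\end{itemize}

\section{Preliminaries}
This section fixes the learning problem and recalls the LLP-MM objective.

\subsection{Ordinary Multi-class Classification}
Let $\mathcal X$ be a standard Borel space, let $[q]=\{1,\dots,q\}$ with $q\ge2$ be the label set, and let $\Delta^{q-1}$ be the probability simplex, with vertices $\ve^1,\dots,\ve^q$.
A \emph{predictor} is a measurable map $f:\mathcal X\to\Delta^{q-1}$, and $f^*$ is the class posterior.
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\Var(Z)=\E\|Z-\E Z\|^2$.
For an instance distribution $\mu$, the \emph{classifier error} is
\[
\Err(f)=\E_{x\sim\mu}\|f(x)-f^*(x)\|^2 .
\]
This is the excess squared-loss risk, and the excess $0$-$1$ risk is at most $\sqrt{2\Err(f)}$.
For a class $\F$ of predictors, let
\[
\Rad_n(\F)=\E\sup_{f\in\F}\frac1n\sum_{i=1}^n\langle\varepsilon_i,f(X_i)\rangle,
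\]
where $X_i\sim\mu$ and the uniform vectors $\varepsilon_i\in\{\pm1\}^q$ are all independent.
By subadditivity, $\Rad_n(\F)\le\sum_c\Rad_n(\F_c)$, where $\Rad_n(\F_c)$ is the Rademacher complexity of the coordinate class $\{f_c:f\in\F\}$.

\subsection{Learning from Label Proportions}
A bag $\bag=(x_1,\dots,x_m)$, $m\ge2$, has an arbitrary distribution on $\mathcal X^m$.
Given $\bag$, the labels $y_j\sim f^*(x_j)$ are independent, and we observe $\alpha=\frac1m\sum_j\ve^{y_j}$.
The sample consists of $n$ independent copies $(\bag_i,\alpha_i)$.
The index $J$ is uniform on $[m]$ and independent of everything else, and $\mu$ is the law of $x_J$.

For $u\in(\Delta^{q-1})^m$ and $(m)_r=m(m-1)\cdots(m-r+1)$, put
\[
\M^{(r)}(u)=\frac1{(m)_r}\sum_{j_1,\dots,j_r\text{ distinct}}u_{j_1}\otimes\cdots\otimes u_{j_r}.
\]
Let $\M^{(r)}_f=\M^{(r)}(f(x_1),\dots,f(x_m))$ and $\M^{(r)}_\alpha=\M^{(r)}(\ve^{y_1},\dots,\ve^{y_m})$.
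The latter depends only on $\alpha$.
For $s\le m$ and weights $\lambda_1,\dots,\lambda_s\ge0$ summing to one, the objective of \citet{ma2026} is
\[
\ell_f(\bag,\alpha)=\sum_{r=1}^s\lambda_r\Loss^{(r)}\big(\M^{(r)}_\alpha,\M^{(r)}_f\big),\qquad
R(f)=\E\,\ell_f,\qquad
\widehat R(f)=\frac1n\sum_{i=1}^n\ell_f(\bag_i,\alpha_i).
\]
The case $s=1$ is proportion matching.
The \emph{cross-entropy} loss is $\Loss^{(r)}(A,M)=-\sum_{\mathbf c\in[q]^r}A_{\mathbf c}\log M_{\mathbf c}$.

\section{Methodology}
We first interpret the moments as sampling distributions.
We then explain why two moments identify the classifier and what further orders add.
The main theorems close the section, and all proofs are in the appendices.

\subsection{Rethinking Factorial Moments: A Sampling Perspective}
Draw $r$ positions of a bag without replacement, and at each drawn position $j$ draw a label from $u_j$.
The resulting tuple has law $\M^{(r)}(u)$.
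Cross-entropy matching is therefore a composite likelihood in the sense of \citet{lindsay1988}.
At $r=m$ it is the negative log-likelihood of the counts, up to a term free of $f$.

A given position is drawn with probability $r/m$, so the loss responds only to the \emph{average} change of the predictions in a bag.
The factor $\sqrt m$ in \eqref{eq:old} appears when this average is bounded by a Euclidean norm over all $m$ positions.
We avoid it with a contraction inequality that compares a whole bag to one random member.

\subsection{From Moments to Classifiers: A Second-Order Illustration}
Suppose that every bag takes half of its instances from each of two disjoint strata.
Adding a vector to $f^*$ on one stratum and subtracting it on the other leaves the first moment unchanged, so proportion matching cannot detect the error.
Second moments can, provided that $f^*$ varies within the strata.

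In general, let $x_{-j}$ be the bag without its $j$-th instance, and define
\[
V_j=\Var\big(f^*(x_j)\mid x_{-j}\big),\qquad V=V_J,\qquad
\Err_V(f)=\E\big[V\,\|f(x_J)-f^*(x_J)\|^2\big].
\]
Since $\|f-f^*\|^2\le2$, for every $\tau>0$ we have
\begin{equation}\label{eq:unweight}
\Err(f)\le\Err_V(f)/\tau+2\Pr(V<\tau).
\end{equation}
We measure the mismatch of the first two moments on a bag by
\[
S_f=\sum_j\big(f(x_j)-f^*(x_j)\big),\qquad
Q_f=\sum_j\big(f(x_j)^{\otimes2}-f^*(x_j)^{\otimes2}\big),\qquad
D_f=\min\{2,\|Q_f\|+4\|S_f\|\}.
\]

\begin{proposition}[Two moments control the classifier]\label{prop:two}
For every bag distribution and every predictor $f$, we have $\Err_V(f)\le2\,\E D_f^2$.
\end{proposition}

Because $(m)_2\M^{(2)}(u)=(\sum_ju_j)^{\otimes2}-\sum_ju_j^{\otimes2}$, matching the first two moments of $f^*$ gives $D_f=0$.
If $V>0$ almost surely, this forces $f=f^*$ $\mu$-almost everywhere.
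Thus the nested minimizer sets of \citet[Proposition~3.1]{ma2026} shrink to $\{f^*\}$ already at $s=2$.

\subsection{Generalized Multi-Order Comparison}
Orders beyond two are not needed for identification, but they improve the rate.
Define the \emph{mean order} and the \emph{effective order} by
\[
\bar r=\sum_r\lambda_rr,\qquad s_\lambda=\frac1{\bar r}\sum_r\lambda_r(r-1)^2,
\]
and put $\eta=m/(8\bar r)$.
For uniform weights, $s_\lambda=\frac{(s-1)(2s-1)}{3(s+1)}$, which lies in $[s/6,\,2s/3]$ when $s\ge2$.
Let $h(P,P')=\|\sqrt P-\sqrt{P'}\|$ denote the Hellinger distance, and write $h_r=h(\M_f^{(r)},\M_{f^*}^{(r)})$.

\begin{proposition}[Signal and noise at each order]\label{prop:order}
For every bag, every predictor $f$ and every $r\le m$,
\begin{equation}\label{eq:signal}
h_r\ge\frac{(r-1)D_f}{42m^2}.
\end{equation}
Moreover, for the cross-entropy loss,
\begin{equation}\label{eq:noise}
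\E\big[e^{-\eta(\ell_f-\ell_{f^*})}\mid\bag\big]\le\exp\Big(-\eta\sum_r\lambda_rh_r^2\Big).
\end{equation}
\end{proposition}

The usual likelihood argument gives \eqref{eq:noise} with $\eta=1/2$.
An exponent of order $m/\bar r$ reflects that a bag contains about $m/r$ disjoint tuples of order $r$, and it is what makes our final rate tight.

\subsection{Theoretical Analysis}
Our first theorem strengthens \eqref{eq:old} directly.

\begin{theorem}[Bag-size-free generalization bound]\label{thm:uniform}
Consider either of the following cases.
\begin{itemize}
\item[(a)] For every target $A$, the loss $\Loss^{(r)}(A,\cdot)$ is $L_r$-Lipschitz in the Frobenius norm and takes values in $[0,B_r]$.
Put $\Lambda=\sum_r\lambda_rL_rr$ and $B=\sum_r\lambda_rB_r$.
\item[(b)] The loss is cross-entropy, and $f_c(x)\ge\gamma>0$ for all $f\in\F$, $c$ and $x$.
Put $\Lambda=\bar r/\gamma^2$ and $B=\bar r\log(1/\gamma)$.
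\end{itemize}
For every bag distribution and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{f\in\F}|R(f)-\widehat R(f)|\le2\sqrt2\,\Lambda\,\Rad_n(\F)+B\sqrt{\frac{\log(2/\delta)}{2n}} .
\]
In case (a), for any fixed $m,q,s,\lambda$ and $L_r>0$, the coefficient $2\sqrt2$ cannot be replaced by a number below $2$.
For $s=1$ it cannot be lowered at all.
\end{theorem}

This bound transfers to the classifier.
Since $\E[\M^{(r)}_\alpha\mid\bag]=\M^{(r)}_{f^*}$, the excess cross-entropy risk equals $\sum_r\lambda_r\E\,\KL(\M^{(r)}_{f^*}\|\M^{(r)}_f)\ge\sum_r\lambda_r\E h_r^2$.
For $s_\lambda>0$, Proposition~\ref{prop:two} and \eqref{eq:signal} then give
\[
\Err_V(f)\le\frac{3528\,m^4}{\bar r\,s_\lambda}\,\big(R(f)-R(f^*)\big).
\]
Hence, in case (b), empirical risk minimization satisfies $\Err(\hat f)\to0$ in probability whenever $f^*\in\F$, $\Rad_n(\F)\to0$ and $V>0$ almost surely.

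Our main theorem gives a faster rate and needs no lower bound on the predictions.
Let $N$ be the least size of a set $\mathcal G$ of predictors such that every $f\in\F$ has some $g\in\mathcal G$ with
\begin{equation}\label{eq:cover}
f_c(x)\le e^{1/(mn)}g_c(x)\qquad\text{for all }x\text{ and }c.
\end{equation}
Always $N\le|\F|$.
For softmax models whose logits are $L$-Lipschitz in a parameter from the unit ball of $\mathbb R^d$, a net of radius $1/(2Lmn)$ gives $N\le(1+4Lmn)^d$.

\begin{theorem}[Classifier-level generalization bound]\label{thm:fast}
Use the cross-entropy loss with $s_\lambda>0$.
Let $\hat f\in\F$ satisfy $\widehat R(\hat f)\le\widehat R(f^*)$, as an empirical risk minimizer does when $f^*\in\F$.
For every bag distribution and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Err_V(\hat f)\le\frac{C\,m^3\log(2N/\delta)}{s_\lambda\,n},
\qquad\text{and hence}\qquad
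\Err(\hat f)\le\inf_{\tau>0}\Big\{\frac{C\,m^3\log(2N/\delta)}{s_\lambda\,\tau\,n}+2\Pr(V<\tau)\Big\},
\]
where $C=6\cdot10^4$.
\end{theorem}

The number of classes enters only through $N$.
To state the converse, call an instance space, a bag distribution and a class $\F$ a \emph{$(d,\tau)$-problem} if $|\F|\le2^d$ and $V\ge\tau$ almost surely for every choice of $f^*\in\F$.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for all $m\ge2$, $q\ge3$, integers $n,d\ge1$, and $0<\tau\le1/144$.
\begin{itemize}
\item[(a)] There is a $(d,\tau)$-problem on which every estimator, proper or not, satisfies
\[
\max_{f^*\in\F}\E\,\Err(\hat f)\ge c\min\Big\{1,\frac{m^2d}{\tau n}\Big\}.
\]
This part also holds for $q=2$.
\item[(b)] For every weight vector $\lambda$, there is a $(d,\tau)$-problem on which every minimizer $\hat f$ of the cross-entropy objective $\widehat R$ over $\F$ satisfies
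\[
\max_{f^*\in\F}\E\,\Err(\hat f)\ge c\min\Big\{1,\frac{m^3d}{s_\lambda\tau n}\Big\}.
\]
When $s_\lambda=0$, the minimum is read as $1$.
\end{itemize}
In both parts the bags can be taken exchangeable.
\end{theorem}

\section{Examples}

\subsection{Bag Construction}
\paragraph{Latent donors, clusters and strata.}
Suppose that the instances are independent, though not necessarily identically distributed, given an unobserved variable $\Theta$.
The law of total variance gives $V_j\ge\E[\Var(f^*(x_j)\mid\Theta)\mid x_{-j}]$.
Thus $V\ge\tau$ if the posterior has variance at least $\tau$ within each donor.
This covers the donor-specific correlations that \citet{ma2026} name as an obstacle to consistency, and requires no model for $\Theta$.

\paragraph{Interacting instances.}
Suppose that the bag has density proportional to $e^{H}$ with respect to $\mu_1\otimes\cdots\otimes\mu_m$, and that replacing one instance changes $H$ by at most $b$.
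The conditional density of $x_j$ is then at least $e^{-b}$, so $V_j\ge e^{-b}\Var_{\mu_j}(f^*)$.
The constant $b$ need not be small.

\paragraph{Rigid bags.}
Some condition is necessary.
If every bag is the same pair $(x,x')$, then $V=0$, and exchanging $f^*(x)$ with $f^*(x')$ does not change the law of the data.

\subsection{Effect of the Order Parameter}
Integrate the tail bound of Theorem~\ref{thm:fast} and compare it with Theorem~\ref{thm:lower}.
In the parameter range of the latter, this determines the worst-case expected error over $(d,\tau)$-problems up to absolute constants:
\begin{center}
\begin{tabular}{ll}
\hline
Method & Worst-case classifier error\\
\hline
Proportion matching ($s=1$) & $1$\\
LLP-MM, uniform weights, $2\le s\le m$ & $\min\{1,\ m^3d/(s\tau n)\}$\\
Maximum likelihood ($\lambda_m=1$) & $\min\{1,\ m^2d/(\tau n)\}$\\
Best possible estimator & $\min\{1,\ m^2d/(\tau n)\}$\\
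\hline
\end{tabular}
\end{center}
For binary random bags, the realizable rate is $d/n$ up to logarithmic factors \citep{busa2025,applebaum2025}.
Those bounds remain better in that special case.
Theorem~\ref{thm:lower}(a) shows that they cannot extend to structured bags, where a factor $m^2/\tau$ is unavoidable.

\section{Conclusion}
We removed the bag size from the generalization bound for moment matching and carried the guarantee from the bag-level risk to the classifier.
Two moments identify the posterior under a conditional variance condition, and further orders reduce the worst-case error in inverse proportion to the effective order, down to the minimax rate.
Our analysis retains the conditional independence of the labels and does not address optimization.
High orders are also expensive to compute when there are many classes, so it would be useful to reach the minimax rate with a cheaper objective.

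\appendix

\section{Notation and Elementary Facts}
Suprema and estimators are assumed measurable.
We use $0\log0=0$ and $e^{-\infty}=0$, and omit orders with $\lambda_r=0$.
The cross-entropy loss of $f^*$ is almost surely finite.
Points of the simplex have norm at most $1$ and mutual distance at most $\sqrt2$.
A simplex-valued random vector therefore has variance at most $1$, and in particular $V\le1$.

For distributions $P,P'$ on a finite set, we use the standard bounds $h^2(P,P')\le\KL(P\|P')$ and $h^2(P,P')\le\sum(P-P')^2/P$.
The inequality $\log\sqrt z\le\sqrt z-1$ gives $z\log z-z+1\le(1+2\sqrt z)(\sqrt z-1)^2$.
Taking $z=P/P'$ and summing against $P'$ yields
\begin{equation}\label{eq:klh}
\KL(P\|P')\le(1+2\sqrt\kappa)\,h^2(P,P')\qquad\text{if }P\le\kappa P'.
\end{equation}
For a vector- or matrix-valued statistic $T$, factoring $P-P'=(\sqrt P-\sqrt{P'})(\sqrt P+\sqrt{P'})$ and applying Cauchy--Schwarz gives
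\begin{equation}\label{eq:test}
\|\E_PT-\E_{P'}T\|\le h(P,P')\Big(\sqrt{\E_P\|T\|^2}+\sqrt{\E_{P'}\|T\|^2}\Big).
\end{equation}

\section{Proof of Proposition~\ref{prop:two}}
We resample one coordinate, in the manner of \citet{efron1981}.
Fix $j$.
Let $x_j'$ be a conditionally independent copy of $x_j$ given $x_{-j}$, and let $\bag'$ be the bag with $x_j'$ in place of $x_j$.
Then $\bag'$ has the same law as $\bag$.
Put
\[
p=f^*(x_j),\quad p'=f^*(x_j'),\quad u=f(x_j),\quad u'=f(x_j'),\quad
a=u-p,\quad b=p-p',\quad w=p'+a.
\]
The other instances cancel in the differences
\begin{align*}
S_f(\bag)-S_f(\bag')&=w-u',\\
Q_f(\bag)-Q_f(\bag')&=uu^\top-pp^\top-u'u'^\top+p'p'^\top
=ab^\top+ba^\top+\big(ww^\top-u'u'^\top\big).
\end{align*}
Now $\|ww^\top-u'u'^\top\|\le(\|w\|+\|u'\|)\|w-u'\|\le4\|w-u'\|$, while
$\|ab^\top+ba^\top\|^2=2\|a\|^2\|b\|^2+2\langle a,b\rangle^2$.
Writing $\widetilde D=\|Q_f\|+4\|S_f\|$, we obtain
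\[
\sqrt2\,\|a\|\,\|b\|\le\widetilde D(\bag)+\widetilde D(\bag'),
\qquad\text{so}\qquad
\|a\|^2\|b\|^2\le\widetilde D(\bag)^2+\widetilde D(\bag')^2 .
\]
Since also $\|a\|^2\|b\|^2\le4$, it follows that $\|a\|^2\|b\|^2\le D_f(\bag)^2+D_f(\bag')^2$.
Finally, $a$ is a function of $\bag$, and
\[
\E[\|b\|^2\mid\bag]=\big\|p-\E[p'\mid x_{-j}]\big\|^2+V_j\ge V_j .
\]
Hence $\E[V_j\|a\|^2]\le2\E D_f^2$.
Averaging over $j$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:order}}
The bag is fixed throughout this appendix, and $\pi$ is a uniform permutation of $[m]$.

\subsection{Proof of the Signal Bound \eqref{eq:signal}}
The case $r=1$ is trivial, so let $r\ge2$.
Put $u_j=f(x_j)$ and $p_j=f^*(x_j)$, with averages $\bar u$ and $\bar p$.
Let $P=\M_f^{(r)}$ and $P^*=\M_{f^*}^{(r)}$, and represent a label tuple by one-hot vectors $Y_1,\dots,Y_r$.
Under $P$, these can be generated independently given $\pi$, with $\E[Y_l\mid\pi]=u_{\pi(l)}$.

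Applying \eqref{eq:test} to $Y_1$ gives
\begin{equation}\label{eq:first}
\|S_f\|\le2mh_r .
\end{equation}
If $\|S_f\|>1$, then $h_r>1/(2m)$, and \eqref{eq:signal} follows from $D_f\le2$.
Assume from now on that $\|S_f\|\le1$, and define
\[
T=\frac1{(r)_2}\sum_{l\ne l'}(Y_l-\bar p)(Y_{l'}-\bar p)^\top,\qquad W=\sum_{l=1}^r(Y_l-\bar p).
\]
Since $\sum_j(u_j-\bar p)=S_f$, we have $(m)_2\E_PT=S_fS_f^\top-\sum_j(u_j-\bar p)(u_j-\bar p)^\top$.
Subtracting the same identity for $f^*$ gives
\[
(m)_2(\E_PT-\E_{P^*}T)=S_fS_f^\top+S_f\bar p^\top+\bar pS_f^\top-Q_f,
\]
and therefore
\begin{equation}\label{eq:second}
\|Q_f\|\le m^2\|\E_PT-\E_{P^*}T\|+3\|S_f\|.
\end{equation}

We next bound the second moment of $T$.
If $\zeta_1,\dots,\zeta_r$ are independent centered vectors with $\E\|\zeta_l\|^2\le1$ and $\|\zeta_l\|^2\le2$, then
\begin{equation}\label{eq:fourth}
\E\Big\|\sum_l\zeta_l\Big\|^4
=\sum_l\E\|\zeta_l\|^4+\sum_{l\ne l'}\big(\E\|\zeta_l\|^2\,\E\|\zeta_{l'}\|^2+2\E\langle\zeta_l,\zeta_{l'}\rangle^2\big)\le3r^2 .
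\end{equation}
Under $P$, decompose
\[
W=\sum_{l}(Y_l-u_{\pi(l)})+\sum_{l}(u_{\pi(l)}-\bar u)+\frac rmS_f .
\]
The first sum satisfies \eqref{eq:fourth} conditionally on $\pi$.
For the second we compare with sampling with replacement, as in \citet{hoeffding1963}.
Draw $J_1,\dots,J_r$ independently and uniformly from $[m]$, and let $I$ be a uniform $r$-set containing them.
By symmetry, $I$ is uniform and $\E[\sum_l(u_{J_l}-\bar u)\mid I]=\sum_{j\in I}(u_j-\bar u)$.
Jensen's inequality and \eqref{eq:fourth} then bound the fourth moment of the second sum by $3r^2$.
The last term has norm at most $1$.
As $r\ge2$,
\[
(\E_P\|W\|^4)^{1/2}\le(2\cdot3^{1/4}\sqrt r+1)^2\le12r .
\]
From $(r)_2T=WW^\top-\sum_l(Y_l-\bar p)(Y_l-\bar p)^\top$ we get $\|T\|\le(\|W\|^2+2r)/(r)_2$.
Thus $(\E_P\|T\|^2)^{1/2}\le14/(r-1)$, and the same argument applies to $P^*$.
Combining \eqref{eq:test}, \eqref{eq:first} and \eqref{eq:second} gives
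\[
D_f\le\frac{28m^2h_r}{r-1}+14mh_r\le\frac{42m^2h_r}{r-1},
\]
which is \eqref{eq:signal}. \qed

\subsection{Proof of the Noise Bound \eqref{eq:noise}}
The following inequality is due to \citet{carlen2006} for singletons and to \citet{barthe2011} for blocks.
We recall their semigroup proof.

\begin{lemma}\label{lem:blocks}
Let $I_1,\dots,I_k\subseteq[m]$ be disjoint, and let $G_b(\pi)\ge0$ depend only on $\pi|_{I_b}$.
Then $\E\prod_bG_b\le\prod_b(\E G_b^2)^{1/2}$.
\end{lemma}
\begin{proof}
By continuity, assume $G_b>0$.
Let $(\mathcal AU)(\pi)=\sum_\rho(U(\pi\circ\rho)-U(\pi))$, where $\rho$ ranges over all transpositions.
The sets $\{\pi\circ\rho\}$ and $\{\rho\circ\pi\}$ coincide, so $\mathcal A$ preserves the space of functions of $\pi|_{I_b}$.
Thus $U_b=e^{t\mathcal A}G_b^2$ is a positive function of $\pi|_{I_b}$, and it tends to $\E G_b^2$ as $t\to\infty$.

Put $\Phi=\prod_b\sqrt{U_b}$ and $z_b=U_b(\pi\circ\rho)/U_b(\pi)$.
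A transposition meets at most two blocks, so at most two of the $z_b$ differ from $1$.
The AM--GM inequality gives $\frac12\sum_b(z_b-1)\ge\prod_b\sqrt{z_b}-1$.
Therefore
\[
\frac{d}{dt}\E\Phi=\sum_\rho\E\Big[\Phi\cdot\tfrac12\sum_b(z_b-1)\Big]\ge\sum_\rho\E[\Phi(\pi\circ\rho)-\Phi(\pi)]=0 .
\]
Comparing $t=0$ with $t\to\infty$ proves the lemma.
\end{proof}

Fix $r$, and let $Z_r=\Loss^{(r)}(\M_\alpha^{(r)},\M_f^{(r)})-\Loss^{(r)}(\M_\alpha^{(r)},\M_{f^*}^{(r)})$.
Define $g=(\M_f^{(r)}/\M_{f^*}^{(r)})^{1/4}$ entrywise on the support of $\M^{(r)}_{f^*}$, and $g=0$ elsewhere.
We use the block representation of U-statistics \citep{hoeffding1963}.
Take $k=\lfloor m/r\rfloor\ge m/(2r)$ disjoint ordered blocks $I_b$ of size $r$.
Almost surely, $Z_r=-4\E_\pi\log g(y_{\pi(I_b)})$ for each $b$.
Jensen's inequality gives
\[
e^{-kZ_r/4}\le\E_\pi\prod_{b=1}^kg(y_{\pi(I_b)}).
\]
Given $\pi$, the labels in different blocks are independent.
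Put $G_b(\pi)=\E_y\,g(y_{\pi(I_b)})$.
The tuple $y_{\pi(I_b)}$ has law $\M^{(r)}_{f^*}$, so
\[
\E_\pi G_b^2\le\E_{\pi,y}\,g(y_{\pi(I_b)})^2=\sum_{\mathbf c}\sqrt{[\M^{(r)}_f]_{\mathbf c}[\M^{(r)}_{f^*}]_{\mathbf c}}=1-h_r^2/2 .
\]
By Lemma~\ref{lem:blocks},
\[
\E_y\,e^{-kZ_r/4}\le\E_\pi\prod_bG_b\le(1-h_r^2/2)^{k/2}\le e^{-kh_r^2/4}.
\]
Thus $\E_y\,e^{-t(Z_r-h_r^2)}\le1$ for $t=k/4$.
By Jensen's inequality this also holds for $0<t\le k/4$, and in particular for $t_r=m/(8r)$.
The numbers $\lambda_rr/\bar r$ sum to one, and $\eta\lambda_r=(\lambda_rr/\bar r)\,t_r$.
Convexity of the exponential now gives
\[
\E_y\exp\Big(-\eta\sum_r\lambda_r(Z_r-h_r^2)\Big)\le\sum_r\frac{\lambda_rr}{\bar r}\,\E_y\,e^{-t_r(Z_r-h_r^2)}\le1,
\]
which is \eqref{eq:noise}. \qed

\section{Generalization Analysis}

\subsection{Proof of Theorem~\ref{thm:uniform}}
The first lemma uses the one-coordinate replacement argument of \citet{meir2003} and \citet{maurer2016}.
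The point here is that the dominating function may involve a random position of the bag.

\begin{lemma}[Randomized contraction]\label{lem:contract}
Let $\phi_1,\dots,\phi_n$ be bounded functions on $\F$.
Let $\xi_1,\dots,\xi_n$ be independent random functions on $\F$, each drawn from a finite set of bounded functions, such that
$|\phi_i(f)-\phi_i(g)|\le\E|\xi_i(f)-\xi_i(g)|$ for all $f,g\in\F$.
Then, for independent uniform signs $\sigma_i$,
\[
\E\sup_f\sum_i\sigma_i\phi_i(f)\le\E\sup_f\sum_i\sigma_i\xi_i(f).
\]
\end{lemma}
\begin{proof}
For any bounded $\psi$ on $\F$, symmetry in $f$ and $g$ gives
\begin{align*}
\E\sup_f\{\sigma_i\phi_i(f)+\psi(f)\}
&=\tfrac12\sup_{f,g}\{|\phi_i(f)-\phi_i(g)|+\psi(f)+\psi(g)\}\\
&\le\tfrac12\E\sup_{f,g}\{|\xi_i(f)-\xi_i(g)|+\psi(f)+\psi(g)\}
=\E\sup_f\{\sigma_i\xi_i(f)+\psi(f)\}.
\end{align*}
Apply this for $i=1,\dots,n$ in turn, conditioning on the other summands.
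\end{proof}

\begin{lemma}[Average Lipschitz property]\label{lem:lip}
In both cases of Theorem~\ref{thm:uniform}, all $f,g\in\F$ satisfy $0\le\ell_f\le B$ and
\[
|\ell_f(\bag,\alpha)-\ell_g(\bag,\alpha)|\le\frac\Lambda m\sum_{j=1}^m\|f(x_j)-g(x_j)\|.
\]
\end{lemma}
\begin{proof}
(a) As in \citet{ma2026}, telescoping gives $\|\bigotimes_lu_{j_l}-\bigotimes_lv_{j_l}\|\le\sum_l\|u_{j_l}-v_{j_l}\|$.
Averaging over tuples yields $\|\M^{(r)}(u)-\M^{(r)}(v)\|\le\frac rm\sum_j\|u_j-v_j\|$, and the claim follows.

(b) Every entry of $\M^{(r)}_f$ lies in $[\gamma^r,1]$, which bounds the loss.
Fix $\mathbf c\in[q]^r$ and $u\in(\Delta^{q-1})^m$ with entries at least $\gamma$.
For a permutation $\pi$, put $\omega(\pi)=\prod_{l\le r}u_{\pi(l),c_l}$.
Let $\Omega(u)=\sum_\pi\omega(\pi)=m!\,[\M^{(r)}(u)]_{\mathbf c}$.

Fix $l$ and $j$.
Given $\pi$ with $\pi(l)=j$ and any $j'\in[m]$, let $\pi'$ arise from $\pi$ by exchanging the values $j$ and $j'$.
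The map $(\pi,j')\mapsto\pi'$ is a bijection onto all permutations.
The $l$-th factor of $\omega(\pi')$ is at least $\gamma$, and at most one other factor changes, by a ratio of at least $\gamma$.
Thus $\omega(\pi')\ge\gamma^2\omega(\pi)/u_{j,c_l}$, and summing gives
\[
\sum_{\pi:\pi(l)=j}\frac{\omega(\pi)}{u_{j,c_l}}\le\frac{\Omega(u)}{m\gamma^2}.
\]
By the product rule, the derivative of $\log\Omega$ in a direction $(z_1,\dots,z_m)$ has absolute value at most
\[
\frac1{m\gamma^2}\sum_{l,j}|z_{j,c_l}|\le\frac r{m\gamma^2}\sum_j\|z_j\|.
\]
Integrate along the segment from $(f(x_j))_j$ to $(g(x_j))_j$, on which all entries remain at least $\gamma$.
Then average over $\mathbf c\sim\M_\alpha^{(r)}$ and $r\sim\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Apply the standard Rademacher bound \citep[Theorem~3.3]{mohri2018} in both directions.
With probability at least $1-\delta$,
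\[
\sup_f|R(f)-\widehat R(f)|\le2\,\E\sup_f\frac1n\sum_i\sigma_i\ell_f(\bag_i,\alpha_i)+B\sqrt{\frac{\log(2/\delta)}{2n}} .
\]
To bound the expectation, condition on the sample.
Let $\xi_i(f)=\sqrt2\Lambda\langle\varepsilon_i,f(x_{i,J_i})\rangle$, with independent uniform $J_i\in[m]$ and $\varepsilon_i\in\{\pm1\}^q$.
The Khinchin inequality of \citet{szarek1976} states that $\|v\|\le\sqrt2\,\E|\langle\varepsilon_i,v\rangle|$ for all $v\in\mathbb R^q$.
Together with Lemma~\ref{lem:lip}, it verifies the hypothesis of Lemma~\ref{lem:contract} for $\phi_i(f)=\ell_f(\bag_i,\alpha_i)$.
After removing the conditioning, the $x_{i,J_i}$ are i.i.d.\ with law $\mu$, and the $\sigma_i\varepsilon_i$ are independent uniform sign vectors.
The expectation is therefore at most $\sqrt2\Lambda\Rad_n(\F)$, which proves the bound.

For sharpness, let $\bag=(x,\dots,x)$ with $x$ uniform on $[0,1]$, let every label be $1$, and take $\Loss^{(r)}(A,M)=L_r\|A-M\|$.
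Fix $\beta\in(0,1)$.
Let $\F$ consist of the predictors $\ve^1+\beta\mathbf 1_U(\ve^2-\ve^1)$, where $U$ is a finite union of intervals with rational endpoints.
These sets shatter any finite set of points, so $\Rad_n(\F)=\beta\,\E(\sigma_2-\sigma_1)_+=\beta/2$.
There are such sets that avoid the sample and have measure arbitrarily close to one.
Considering only the $(1,\dots,1)$ entry of each tensor, we obtain
\[
\sup_f\big(R(f)-\widehat R(f)\big)\ge\sum_r\lambda_rL_r\big(1-(1-\beta)^r\big)\ge2(1-\beta)^{s-1}\Lambda\Rad_n(\F)
\]
for every $n$.
For $s=1$ the supremum equals $\sqrt2\beta L_1=2\sqrt2\Lambda\Rad_n(\F)$.
Letting $n\to\infty$ and then $\beta\to0$ proves both assertions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}
Given the two propositions, we can follow the classical exponential-moment argument for likelihood estimators; see, e.g., \citet{wong1995}.
For a predictor $g$, let $\Gamma=s_\lambda D_g^2/(8\cdot42^2m^3)\in[0,1]$.
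Proposition~\ref{prop:order} gives $\E[e^{-\eta(\ell_g-\ell_{f^*})}\mid\bag]\le e^{-\Gamma}\le1-\Gamma/2$.
By Proposition~\ref{prop:two},
\[
\E\,e^{-\eta(\ell_g-\ell_{f^*})}\le\exp\Big(-\frac{s_\lambda\Err_V(g)}{C'm^3}\Big),\qquad C'=32\cdot42^2=56448 .
\]
Since the bags are independent and $\eta\bar r/m=1/8$, Markov's inequality yields
\[
\Pr\Big(\widehat R(g)\le\widehat R(f^*)+\frac{\bar r}{mn}\Big)\le\exp\Big(\frac18-\frac{ns_\lambda\Err_V(g)}{C'm^3}\Big).
\]
Take a union bound over a set $\mathcal G$ of size $N$ satisfying \eqref{eq:cover}.
With probability at least $1-\delta$, every $g\in\mathcal G$ with $\widehat R(g)\le\widehat R(f^*)+\bar r/(mn)$ has
\begin{equation}\label{eq:net}
\Err_V(g)\le\frac{C'm^3(\log(N/\delta)+1/8)}{s_\lambda n}.
\end{equation}
Choose $g\in\mathcal G$ satisfying \eqref{eq:cover} for $\hat f$.
Then $\M_{\hat f}^{(r)}\le e^{r/(mn)}\M_g^{(r)}$ entrywise, so $\ell_g\le\ell_{\hat f}+\bar r/(mn)$ and \eqref{eq:net} applies.
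Moreover, pointwise,
\[
\|\hat f-g\|\le2\sum_c(\hat f_c-g_c)_+\le2(1-e^{-1/(mn)})\le\frac2{mn}.
\]
Using $V\le1$ and the diameter of the simplex, we get $\Err_V(\hat f)\le\Err_V(g)+4\sqrt2/(mn)$.
As $s_\lambda\le m$, this proves the first bound.
The second follows from \eqref{eq:unweight}. \qed

\section{Lower Bound Analysis}

\subsection{Construction}
We may assume $d\le n$, since replacing $d$ by $\min\{d,n\}$ changes neither bound.
Let $a_j=1$ on $\lfloor m/2\rfloor$ positions, $a_j=-1$ on another $\lfloor m/2\rfloor$ positions, and $a_j=0$ on the remaining position if $m$ is odd.
For $\xi\in\{0,1\}^m$, put
\[
K(\xi)=\sum_ja_j\xi_j,\qquad \nu(\xi)\propto2^{-|K(\xi)|}.
\]
Under $\nu$, each bit has conditional probability in $[1/3,2/3]$ given the others, and hence conditional variance at least $2/9$.
The number of vectors with $K=z$ is a binomial coefficient up to a fixed factor, and is largest at $z=0$.
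Thus $\nu(K=z)\le2^{-|z|}$.

Each bag has a \emph{cell} $k\in\{0,\dots,d\}$ and a \emph{type}, main or auxiliary.
Fix $w,v\in[0,1/(2d)]$.
For each $k\in[d]$, a bag is a main bag of cell $k$ with probability $w$, and an auxiliary bag of cell $k$ with probability $v$.
Otherwise it is a main bag of cell $0$.
Independently draw $\xi\sim\nu$, and set $x_j=(k,\text{type},j,\xi_j)$.
Each instance records its position, so a random shuffle makes the bag exchangeable without affecting the argument.

Let $t=\frac32\sqrt\tau\le\frac18$.
For $\theta\in\{\pm1\}^d$, with $\theta_0=1$, define
\[
f_\theta(x_j)=
\begin{cases}
p_j\ve^1+(1-p_j)\ve^2,\quad p_j=\frac12+\frac18\theta_ka_j+t\xi_j, & \text{in a main bag},\\[3pt]
(1-\beta_k)\ve^{1+\xi_j}+\beta_k\ve^3,\quad\beta_k=\frac{1+\theta_k}{2m}, & \text{in an auxiliary bag}.
\end{cases}
\]
Let $\F=\{f_\theta\}$.
In a main bag, $p_j\in[1/4,3/4]$ and $V_j\ge2t^2\cdot\frac29=\tau$.
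In an auxiliary bag, $V_j\ge2\cdot\frac14\cdot\frac29\ge\tau$.
This is therefore a $(d,\tau)$-problem.

If $\theta_k\ne\theta_k'$, then $\|f_\theta-f_{\theta'}\|^2=1/8$ on at least two thirds of the positions of each main bag of cell $k$.
Writing $\mathcal X_k$ for the set of instances of such bags, we have
\begin{equation}\label{eq:sep}
\int_{\mathcal X_k}\|f_\theta-f_{\theta'}\|^2\,d\mu\ge w/12 .
\end{equation}

\begin{lemma}\label{lem:kl}
Let $\M_+^{(r)}$ and $\M_-^{(r)}$ be the tensors of a main bag of cell $k$ under $\theta_k=1$ and $\theta_k=-1$.
There is an absolute constant $C_0$ such that, for $1\le r\le m$,
\[
\E_{\xi\sim\nu}\KL\big(\M_+^{(r)}\,\|\,\M_-^{(r)}\big)\le C_0\tau(r-1)^2/m^4 .
\]
\end{lemma}
\begin{proof}
Both tensors are exchangeable laws on $\{1,2\}^r$.
It therefore suffices to compare the laws of the number of labels equal to $1$, and these depend only on the multiset $\{p_j\}$.
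The multisets for the two signs differ by $|K|$ replacements of the form
\[
\{\tfrac58+t,\ \tfrac38\}\longleftrightarrow\{\tfrac58,\ \tfrac38+t\}.
\]
A replacement preserves the sum of the pair and changes its product by $t/4$.
In particular, the divergence is zero for $r=1$.
Let $r\ge2$, and let $P,P'$ be the count laws before and after one replacement.

\emph{The difference of the laws.}
Let $\rho$ be the count law for $r-2$ positions sampled without replacement from the $m-2$ unchanged positions.
Write $b_i$ for the $\mathrm{Bin}(i,1/2)$ law, and $\nabla^2$ for convolution with $(1,-2,1)$.
Conditionally on the sample containing none, or exactly one, of the changed positions, the two count laws agree.
The sum of two independent Bernoulli variables with means $p,p'$ has law $(1-p-p',\,p+p',\,0)+pp'(1,-2,1)$.
Hence
\[
P'-P=\pm\frac t4\,\frac{(r)_2}{(m)_2}\,\nabla^2\rho .
\]
From the $r$ sampled positions, select $r-2$ unchanged ones uniformly at random.
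By symmetry their count has law $\rho$.
Given the positions and these labels, each of the four outcomes of the other two labels has probability at least $1/16$.
Thus
\[
P\ge\tfrac14\,\rho*b_2 .
\]
Since $|\nabla^2\rho|\le4\,\rho*b_2\le16P$, we get $|P'-P|\le4tP\le P/2$.
So $P$ and $P'$ are within a factor $2$ of each other.

\emph{The Hellinger distance.}
Take $i+2$ independent uniform signs $\sigma_1,\dots,\sigma_{i+2}$, and let $Z$ count the positive ones.
Then $\nabla^2b_i(z)=4b_{i+2}(z)\,\E[\sigma_1\sigma_2\mid Z=z]$.
This conditional expectation is the average of the $\binom{i+2}2$ orthonormal products $\sigma_l\sigma_{l'}$.
Consequently
\[
\sum_z\frac{(\nabla^2b_i(z))^2}{b_{i+2}(z)}=\frac{32}{(i+1)(i+2)} .
\]
A Bernoulli variable with mean $p\in[1/4,3/4]$ is an equal mixture of a fair coin and a Bernoulli variable with mean $2p-1/2$.
Hence $\rho$ is a mixture of translates of $b_I$, where $I\sim\mathrm{Bin}(r-2,1/2)$.
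Joint convexity of $(y,z)\mapsto y^2/z$ gives
\[
\sum\frac{(\nabla^2\rho)^2}{\rho*b_2}\le\E\frac{32}{(I+1)(I+2)}
=\frac{128}{(r)_2}\sum_{i=0}^{r-2}\binom r{i+2}2^{-r}\le\frac{128}{(r)_2}.
\]
Using $(r)_2\le2(r-1)^2$ and $(m)_2\ge m^2/2$, we conclude that
\[
h^2(P,P')\le\sum\frac{(P'-P)^2}P\le\frac{32t^2(r)_2}{((m)_2)^2}\le\frac{576\,\tau(r-1)^2}{m^4}.
\]

\emph{Averaging over the bag.}
After $|K|$ replacements, the squared Hellinger distance is at most $K^2$ times this bound, and the likelihood ratio is at most $2^{|K|}$.
By \eqref{eq:klh} and $\nu(K=z)\le2^{-|z|}$, the lemma holds with $C_0=1728\sum_{z\in\mathbb Z}z^22^{-|z|/2}<\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}
We use Assouad's method \citep[Chapter~2]{tsybakov2009}.
Take $v=0$ and discard the auxiliary instances, so that two classes suffice.
Set
\[
w=\min\Big\{\frac1{2d},\ \frac{m^2}{2C_0\tau n}\Big\}.
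\]
The bag distribution does not depend on $\theta$, and the count law for $r=m$ is the law of the observed count.
Suppose that $\theta$ and $\theta'$ differ only in coordinate $k$, with $\theta_k=1$.
By Lemma~\ref{lem:kl}, the divergence between the two sample laws is at most $nwC_0\tau/m^2\le1/2$.
Pinsker's inequality bounds their total variation distance by $1/2$.
For uniform $\theta$, every guess of $\theta_k$ is thus wrong with probability at least $1/4$.

Given $\hat f$, guess the sign whose predictor is closer to $\hat f$ in $L^2(\mu)$ on $\mathcal X_k$.
By \eqref{eq:sep} and the triangle inequality, a wrong guess implies that $\mathcal X_k$ contributes at least $w/48$ to $\Err(\hat f)$.
The sets $\mathcal X_k$ are disjoint, so the average expected error is at least $dw/192$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
We show that the noise of a single auxiliary bag can outweigh all the main bags of its cell.
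Let $f^*=f_{(1,\dots,1)}$.
The function $\psi(z)=z+e^{-z}-1$ is nonnegative on $\mathbb R$ and increasing on $[0,\infty)$.
Take
\[
v=\frac1{2n},\qquad w=\min\Big\{\frac1{2d},\ \frac{\psi(1/8)\,m^3}{4C_0s_\lambda\tau n}\Big\},
\]
with $w=1/(2d)$ if $s_\lambda=0$.
Fix $k\in[d]$, and write $\ell_\pm$ for the loss of a bag of cell $k$ under $\theta_k=\pm1$.
Let $X$ and $Y$ be the sums of $\eta(\ell_--\ell_+)$ over the main and the auxiliary bags of cell $k$, respectively.
The empirical risk is a sum over cells and is finite at $f^*$.
Every minimizer therefore has $\hat\theta_k=-1$ whenever $X+Y<0$.

\emph{Auxiliary bags.}
Consider the event that cell $k$ has exactly one auxiliary bag, and that this bag has no label $3$.
Its probability is
\[
nv(1-v)^{n-1}(1-1/m)^m\ge\tfrac12\cdot\tfrac12\cdot\tfrac14=\tfrac1{16}.
\]
For this bag, $\M_\alpha^{(r)}$ is supported on $\{1,2\}^r$.
There, the tensor for $\theta_k=1$ equals $(1-1/m)^r$ times the tensor for $\theta_k=-1$.
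On this event, therefore,
\[
Y=\eta\bar r\log(1-1/m)\le-1/8 .
\]

\emph{Main bags.}
By Lemma~\ref{lem:kl},
\[
\E X\le nw\eta\,\frac{C_0\tau}{m^4}\sum_r\lambda_r(r-1)^2=\frac{nwC_0\tau s_\lambda}{8m^3}\le\frac{\psi(1/8)}{32}.
\]
Conditioning on the bags and applying \eqref{eq:noise} to each summand gives $\E e^{-X}\le1$.
Thus $\E\psi(X)\le\E X$, and Markov's inequality yields $\Pr(X\ge1/8)\le1/32$.

It follows that $\Pr(\hat\theta_k=-1)\ge1/16-1/32=1/32$.
Summing \eqref{eq:sep} over $k$ gives $\E\,\Err(\hat f)\ge dw/384$, which is the claimed bound. \qed

\end{document}
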